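\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\operatorname{E}}

\begin{document}
\title{Termination and consistency of adaptive intrinsic dimension estimation:
a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nearest-neighbour estimates of the Intrinsic Dimension (ID) depend on how many
neighbours are used. The Adaptive Binomial ID Estimator (ABIDE) of Di Noia et al.\
alternates between choosing this number by a test and updating the ID. Its main
guarantee says that, for any density on a $C^1$ manifold, the iteration terminates
with probability tending to one and its output is consistent. We show that, as
stated, both assertions are false. We then prove both, still for any density on a
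$C^1$ manifold, when the starting value is kept in a compact interval and the test
threshold diverges, however slowly. The proof needs only a Poisson limit, a second
moment and the triangle inequality, and it shows that two updates suffice. With
sample splitting, the same conclusions hold at every fixed threshold.
\end{abstract}

\section{Introduction}

Data recorded in many coordinates often vary along few directions, whose number is
called the Intrinsic Dimension (ID). Nearest-neighbour (NN) methods infer it from
ratios of small distances, in which the unknown density cancels
\citep{levina,facco}, or from the numbers of points in two concentric balls
\citep{macocco}. When the number of neighbours is fixed, their large-sample theory
is well developed. \citet{py13} give general limit theorems on manifolds, which
\citet{ong} have recently applied to a new ratio estimator.

The Adaptive Binomial ID Estimator (ABIDE) of \citet{dinoia} lets the data choose
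the number of neighbours, through the test of \citet{rodriguez}. Since the test
itself needs the ID, the estimator is defined by an iteration. It has since been
used for dimensionality reduction \citep{dinoia25}. Its main guarantee,
Propositions~1 and~2 of \citet{dinoia}, makes two assertions about an independent
sample of size $n$ from any density on a $d$-dimensional $C^1$ manifold:
\begin{itemize}
\item[(T)] for every tolerance $\delta>0$, the probability that the iteration
terminates tends to one;
\item[(C)] the output converges to $d$ in probability.
\end{itemize}
The only proof we know of is the original one. It combines a conditional binomial
law for the selected counts, a concentration inequality for dependent variables
and a fixed point theorem.

A simpler proof of the statement exactly as printed cannot be given, because that
statement is false. This paper makes three contributions. First, we exhibit two
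separate obstructions. The starting value can collapse to zero, and then (T) and
(C) fail in every dimension, even with the recommended tuning parameters.
Moreover, the test biases the counts, so that at a fixed threshold (C) can fail
for uniform data, whatever the start. Second, we prove (T) and (C) with no further
assumption on the manifold or the density, and with the update unchanged, provided
that the start is projected onto a compact interval and the threshold diverges.
The idea is that a point whose neighbour distances are well spaced passes every
test, by the triangle inequality. None of the three ingredients of the original
proof is then needed. Third, we prove (T) and (C) at every threshold for a
split-sample version of the update.

Section~\ref{sec:meth} defines the estimator, Section~\ref{sec:counter} contains
the counterexamples, and Section~\ref{sec:disc} says what remains open. The short
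proof is in Appendix~\ref{app:main}, which can be read directly after
Section~\ref{sec:meth}. The split-sample version is in Appendix~\ref{app:split}.

\section{Methodology}\label{sec:meth}

\subsection{Sampling model and binomial counts}

We work under the hypotheses of \citet{dinoia}.

\begin{assumption}\label{ass}
$M\subset\mathbb R^D$ is a $d$-dimensional $C^1$ submanifold, with $1\le d<D$, and
$X_1,\dots,X_n$ are independent, with a common law $P_X$ that has a density $f$
with respect to the volume measure $\mathrm{Vol}_M$.
\end{assumption}

\noindent
Their requirement that the data lie near $M$ then holds automatically. The sample
points are almost surely (a.s.) distinct. Let $r_{i,j}$ be the Euclidean distance
from $X_i$ to its $j$-th NN, with ties broken by index and $r_{i,0}=0$. For
$0<\tau<1$ put
\[
N_{i,k}(\tau)=\#\{1\le j<k:\ r_{i,j}<\tau r_{i,k}\}.
\]
The binomial estimator equates the overall proportion of neighbours that fall in
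the inner balls with $\tau^d$, and solves for $d$.

\subsection{Selection of the neighbourhoods}

Let $r'_{i,k}$ be the $k$-th NN distance of the $(k+1)$-th NN of $X_i$, and let
$L_{i,k}=|\log(r_{i,k}/r'_{i,k})|$. At a trial dimension $s>0$, the
likelihood-ratio statistic that compares the densities at these two points is
\[
D_{i,k}(s)=2k\log\frac{\big(r_{i,k}^s+(r'_{i,k})^s\big)^2}{4\,r_{i,k}^s\,(r'_{i,k})^s}
=4k\log\cosh\frac{sL_{i,k}}2 .
\]
It is nondecreasing in $s$, and
\begin{equation}\label{eq:D}
2ksL_{i,k}-4k\log2\ \le\ D_{i,k}(s)\ \le\ 2ksL_{i,k}.
\end{equation}
Given a fixed integer $K\ge2$ and a threshold $q>0$, the selected order is
\[
k_i^*(s)=\min\big(\{K\}\cup\{1\le k<K:\ D_{i,k}(s)\ge q\}\big).
\]
\citet{dinoia} write $k_{max}$ and $D_{\rm thr}$ for $K$ and $q$. They use $K=350$
and take for $q$ the $(1-\alpha)$-quantile of the $\chi^2_1$ law. Their default is
$\alpha=0.01$, that is $q=6.635$. They also consider $\alpha=0.01/n$, for which
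$q=q_n\to\infty$.

\subsection{The adaptive iteration}

Let $c=0.2032$ and $\tau_s=c^{1/s}$, and define
\begin{equation}\label{eq:G}
\begin{gathered}
A_n(s)=\frac1n\sum_{i=1}^nN_{i,k_i^*(s)}(\tau_s),\qquad
B_n(s)=\frac1n\sum_{i=1}^n\big(k_i^*(s)-1\big),\\
G_n(s)=\frac{\log\big(A_n(s)/B_n(s)\big)}{\log\tau_s}.
\end{gathered}
\end{equation}
ABIDE starts from the Two Nearest Neighbours (2NN) estimate
\[
d_0=\widehat d_{2NN}=n\Big/\sum_{i=1}^n\log(r_{i,2}/r_{i,1})
\]
and computes $d_m=G_n(d_{m-1})$. It \emph{terminates} at the first $m$ with
$|d_m-d_{m-1}|<\delta$, and returns $d_n^*=d_m$. The published pseudocode also caps
the number of updates. As in the original proof, (T) means that the tolerance is
met, not that the cap is reached.

We call the projection of $\widehat d_{2NN}$ onto $[1,D]$ the \emph{safeguarded
start}. Since $d\in[1,D]$, the projection never increases the initial error.

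\section{Counterexamples}\label{sec:counter}

\subsection{A clustered distribution}

The first example works for every choice of $K$ and $q$. Mixtures of this kind
have been used against NN entropy estimators by \citet{zhao}.

\begin{proposition}\label{prop:start}
For all $1\le d<D$ there is a compactly supported law satisfying
Assumption~\ref{ass} with the following property. For every $K\ge2$ and all
thresholds $q_n=o(n)$, fixed ones included,
\[
P\big(A_n(\widehat d_{2NN})=0\big)\to1 .
\]
Hence, with probability tending to one, the first update has no finite value, and
(T) and (C) both fail.
\end{proposition}

\begin{proof}
In $M=\mathbb R^d\times\{0\}$, let $C_j$, $j\ge1$, be the ball with centre
$2^{-j}e_1$ and radius $\epsilon_j=\exp(-4^{j^2})$. Spread the mass
$w_j=1/(j(j+1))$ uniformly over $C_j$. The support has diameter less than $1$, and
$C_j$ is at distance at least $2^{-j-2}$ from all later balls. Put
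$h=\lceil n^{5/8}\rceil$. Each of the following events has probability tending to
one.
\begin{enumerate}
\item \emph{All balls of index greater than $n^2$ are empty.} Their total mass is
$1/(n^2+1)$.
\item \emph{For every $j$, any two sample points in $C_j$ are at least
$\epsilon_jn^{-3}$ apart.} Each pair violates this with probability at most
$n^{-3d}$.
\item \emph{No ball of index at least $h$ holds three points.} The expected number
of such triples is at most $n^3\sum_{j\ge h}w_j^3=O(n^{-1/8})$.
\item \emph{Some ball of index at least $h$ holds two points.} The number $S$ of
such pairs has mean $\binom n2\sum_{j\ge h}w_j^2\asymp n^{1/8}$. Disjoint pairs
are independent, so $\operatorname{Var}S\le\E S+n^3\sum_{j\ge h}w_j^3$, and
Chebyshev's inequality applies.
\end{enumerate}
Assume that all four occur. The last ball with more than one point has index
$J\ge h$ and holds exactly two points, which we call the twins. Their distance is
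$e^{-\Lambda}$ with $\Lambda\ge4^{J^2}-\log2$. For large $n$, every other
interpoint distance lies in $[e^{-H},1]$, where $H=4^{(J-1)^2}+n^2$. Note that
$nH/\Lambda\to0$, uniformly over $J\ge h$.

In $\sum_i\log(r_{i,2}/r_{i,1})$, each twin contributes between $\Lambda-H$ and
$\Lambda$, and each other point contributes between $0$ and $H$. Thus
$s=\widehat d_{2NN}$ satisfies
\[
s\Lambda\sim n/2,\qquad sH\to0 .
\]
If $X_i$ is not a twin, then $r_{i,1}/r_{i,k}\ge e^{-H}>c^{1/s}$ for all $k$ once
$n$ is large, so its count is zero. If $X_i$ is a twin, its second neighbour is
not, so $L_{i,1}\ge\Lambda-H$. By \eqref{eq:D}, $D_{i,1}(s)\ge(1-o(1))n>q_n$.
Hence $k_i^*(s)=1$, and the count is again zero.
\end{proof}

The failure does not come from a convention. If we set $d_1=+\infty$, the next
update divides by $\log1$. If instead we force all orders to be at least $2$, the
twins have positive counts, and $0\le d_1\le d_0\log(nK)/\log(1/c)\to0$. The
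iteration then stops at once, with an output that tends to $0$.

\subsection{The uniform distribution on a segment}

The second obstruction remains when the start is safeguarded, and even when it
equals $d$.

\begin{proposition}\label{prop:bias}
Let $P_X$ be uniform on a segment in $\mathbb R^2$, so that $d=1$. Take $K=2$ and
a fixed $q\ge2$, for instance $q=6.635$. There is $\eta>0$ such that, for any
starting value and any $\delta\le1/20$,
\[
P\big(\text{ABIDE terminates and }|d_n^*-1|<\eta\big)\to0 .
\]
\end{proposition}

\begin{proof}
Let $s\in[0.9,1.1]$. Define $\lambda>1$ by $(1+\lambda)^2/(4\lambda)=e^{q/2}$, and
put $\lambda_s=\lambda^{1/s}$. Since $\lambda>5>1/c$ and $c^{1/1.1}<0.24$,
\begin{equation}\label{eq:quarter}
1/\lambda_s<\tau_s<1/4 .
\end{equation}
With $U_i=r_{i,1}/r_{i,2}$, the number $B_n(s)$ is the proportion of points with
$L_{i,1}<\log\lambda_s$, and $A_n(s)$ is the proportion that also have
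$U_i<\tau_s$.

The spacings of the sorted sample are distributed as independent exponential
variables divided by their sum. Except for three points at each end,
$(U_i,L_{i,1})$ is one and the same scale-invariant function of the three spacings
on each side of $X_i$. By the law of large numbers, applied to each residue class
of ranks modulo $6$, the empirical distribution function of these pairs converges
in probability to that of a pair $(U,L)$. This is the pair seen from a point added
at the origin to a Poisson process on the line, whose rate we may take to be
$1/2$.

In that process the distances $r_1<r_2<\cdots$ from the origin form a Poisson
process of rate $1$, and the sides are chosen by independent fair coins. Hence
$U=r_1/r_2$ is uniform and independent of $r_2$. Let $Tr_2$ be the gap beyond the
second neighbour, on its own side. Then $T$ is independent of $U$ and of the first
two sides, and
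\[
P(T>t)=\E e^{-tr_2/2}=(1+t/2)^{-2}\ge1-t .
\]
The NN distance $r'$ of the second neighbour is $r_2\min(T,1)$ if the first two
neighbours are on opposite sides, and $r_2\min(T,1-U)$ otherwise. In particular
$U$ and $L=|\log(r_1/r')|$ have no atoms, so the convergence of distribution
functions is uniform. Writing $E_s=\{L\ge\log\lambda_s\}$, we obtain, in
probability and uniformly in $s$,
\[
A_n(s)/B_n(s)\to p(s):=P(U<\tau_s\mid E_s^c),
\]
where $p$ is continuous and positive.

The event $E_s$ is the union of $E^+=\{r'\ge\lambda_sr_1\}$ and
$E^-=\{r'\le r_1/\lambda_s\}$. Keeping only opposite sides in the first bound, we
have
\begin{align*}
P(E^+)&\ge\frac12\int_0^{1/\lambda_s}(1+\lambda_su/2)^{-2}\,du=\frac1{3\lambda_s},\\
P(E^-)&\le P(T\le U/\lambda_s)+\tfrac12P(1-U\le U/\lambda_s)
\le\frac1{2\lambda_s}+\frac1{2(1+\lambda_s)}<\frac1{\lambda_s}.
\end{align*}
Since $r'\le r_2$, on $E^+$ we have $U\le1/\lambda_s<\tau_s$. Therefore, by
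\eqref{eq:quarter}, $P(U<\tau_s\mid E_s)\ge1/4>\tau_s$. As $P(U<\tau_s)=\tau_s$,
it follows that $p(s)<\tau_s$.

The uniform limit $\log p(s)/\log\tau_s$ of $G_n$ is thus at least $1+2\eta$ on
$[0.9,1.1]$, for some $\eta\in(0,1/20)$. An output within $\eta$ of $1$ equals
$G_n(s)$ for some $s$ within $\eta+\delta<0.1$ of $1$. The probability that such
an $s$ exists tends to zero.
\end{proof}

This locates the gap in the original argument, which treats the selected inner and
outer counts as if the balls had been fixed in advance. That would give
$p(s)=\tau_s$. But the order is selected by looking at the very points that are
then counted.

\section{Discussion}\label{sec:disc}

The appendices prove (T) and (C) under Assumption~\ref{ass} alone, after one change
for each obstruction. The start is safeguarded, and either the threshold diverges
(Proposition~\ref{prop:main}) or selection is separated from counting
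(Proposition~\ref{prop:split}). Neither condition in
Proposition~\ref{prop:main}(b) can simply be deleted, by
Propositions~\ref{prop:start} and~\ref{prop:bias}. For a density bounded away from
zero and infinity on a compact manifold, we show that the safeguard is not needed.
In that case the published algorithm with $\alpha=0.01/n$ is covered as it stands.

Some questions are not settled here. For the original update with a safeguarded
start and a fixed threshold, we prove termination only when the threshold is large
in terms of $\delta$, and our bound does not reach $q=6.635$. We establish the
selection bias for $K=2$, and we do not evaluate it for $K=350$, where it may be
very small. We do not treat asymptotic normality. Finally, our results concern
noiseless data as $n\to\infty$, and do not bear on the empirical robustness to
noise reported by \citet{dinoia}.

\appendix
\section*{Appendix}

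\section{Theoretical guarantees}\label{app:main}

We first prove a law of large numbers for distance ratios, which does not involve
the test (Lemma~\ref{lem}). We then deduce termination and consistency
(Proposition~\ref{prop:main}).

\paragraph{Notations and conventions.}
Assumption~\ref{ass} is in force, and $K\ge2$ is fixed. Call $x$ \emph{regular} if
$P_X(B(x,r))/r^d$ has a limit $\kappa(x)\in(0,\infty)$ as $r\to0$. Then
$P_X$-almost every $x$ is regular. Indeed, near $x$ the manifold is a $C^1$ graph
over its tangent space, so $\mathrm{Vol}_M(B(x,r))/r^d$ tends to the volume of the
unit $d$-ball. Also, the averages of an integrable function over shrinking balls,
with respect to a Radon measure in Euclidean space, converge to the function
almost everywhere \citep[Corollary~2.14]{mattila}. We apply this locally to $f$
and $\mathrm{Vol}_M$, and note that $f(X_1)>0$ a.s.

Put $R_i=(r_{i,j}/r_{i,K+1})_{1\le j\le K}$. Let $W=(W_1,\dots,W_K)$ be the order
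statistics of $K$ independent variables with distribution function $w^d$ on
$(0,1)$. Given $W_k$, the smaller ones are an ordered sample with distribution
function $(w/W_k)^d$, so
\begin{equation}\label{eq:mean}
\E\,\#\{1\le j<k:\ W_j<\tau W_k\}=(k-1)\tau^d,\qquad k\le K .
\end{equation}

The following lemma is essentially a special case of Theorem~3.1 of \citet{py13},
and the two-point argument is standard; see \citet{py03}. We include a full proof.

\begin{lemma}\label{lem}
\textup{(i)} Let $x\ne y$ be regular. For each of them, form the vector of ratios
as above from its $K+1$ smallest distances to the same $m$ independent draws from
$P_X$. As $m\to\infty$, the two vectors converge jointly in law to independent
copies of $W$.

\textup{(ii)} If $\phi$ is bounded, measurable and a.s.\ continuous at $W$, then
$n^{-1}\sum_i\phi(R_i)\to\E\phi(W)$ in probability.
\end{lemma}

\begin{proof}
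(i) The shell $\{z:\ a\le m\kappa(x)\|z-x\|^d<b\}$ has probability
$(b-a+o(1))/m$, and likewise at $y$. Take finitely many disjoint shells at each of
the two points. For large $m$ all of them are disjoint, so their counts are
multinomial and converge to independent Poisson variables. These counts determine
the joint distribution function of the $K+1$ smallest values of
$m\kappa(x)\|z-x\|^d$ and of $m\kappa(y)\|z-y\|^d$ over the draws $z$. Those values
therefore converge in law to the first arrival times $\Gamma_1,\dots,\Gamma_{K+1}$
of two independent Poisson processes of rate $1$. The ratios
$\Gamma_j/\Gamma_{K+1}$ are uniform order statistics, and their $d$-th roots have
the law of $W$.

(ii) We may assume $\E\phi(W)=0$. Condition on $X_1$ and $X_2$, which are a.s.\
distinct and regular. With probability tending to one, neither is among the first
$K+1$ neighbours of the other. So (i), with $m=n-2$, gives
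$\E[\phi(R_1)\phi(R_2)\mid X_1,X_2]\to0$ a.s. By symmetry and bounded convergence,
\[
\E\Big(\frac1n\sum_i\phi(R_i)\Big)^2
\le\frac{\|\phi\|_\infty^2}n+\big|\E[\phi(R_1)\phi(R_2)]\big|\to0 .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:main}
Let $I\subset(0,\infty)$ be a compact interval and let $\epsilon>0$. There is
$q_0$, depending only on $\epsilon$, $I$, $K$ and $d$, such that if $q_n\ge q_0$
for all large $n$, then
\begin{equation}\label{eq:unif}
P\big(|G_n(s)-d|<\epsilon\text{ for all }s\in I\big)\to1 .
\end{equation}
Consequently, ABIDE with the safeguarded start has the following properties.
\begin{itemize}
\item[\textup{(a)}] For every $\delta>0$ and every fixed threshold that is large
enough in terms of $\delta$, $K$ and $D$, with probability tending to one it
terminates within two updates and $|d_n^*-d|<\delta$.
\item[\textup{(b)}] If $q_n\to\infty$, then for every $\delta>0$ it terminates
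within two updates with probability tending to one, and $d_n^*\to d$ in
probability.
\end{itemize}
Part \textup{(b)} also holds for any start such that $\log d_0$ is bounded in
probability.
\end{proposition}

\begin{proof}
For $\eta\in(0,1)$, call $X_i$ \emph{well spaced} if
\[
r_{i,j+1}-r_{i,j}>\eta\,r_{i,K+1}\qquad\text{for }j=0,\dots,K .
\]
Suppose that $X_i$ is well spaced. Write $\rho=r_{i,K+1}$, and let $y$ be the
$(k+1)$-th NN of $X_i$, where $1\le k<K$. Every sample point $z\ne y$ is at
distance $r_{i,j}$ from $X_i$ for some $j\ne k+1$, so
\[
\|z-y\|\ge|r_{i,j}-r_{i,k+1}|>\eta\rho .
\]
On the other hand, the first $k$ neighbours of $X_i$ lie within $2\rho$ of $y$.
Hence $r'_{i,k}\in(\eta\rho,2\rho]$, and $r_{i,k}$ lies in the same interval. By
\eqref{eq:D},
\[
D_{i,k}(s)<q_0:=2K(\max I)\log(2/\eta)\qquad\text{for all }s\in I .
\]
So when $q_n\ge q_0$, every well spaced point has $k_i^*(s)=K$ throughout $I$. Let
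$\pi_n$ be the proportion of points that are not well spaced, and let
$F_n(\tau)=\sum_iN_{i,K}(\tau)/(n(K-1))$. All counts lie in $[0,K-1]$, so
\begin{equation}\label{eq:compare}
\Big|\frac{A_n(s)}{K-1}-F_n(\tau_s)\Big|\le\pi_n,\qquad
\Big|\frac{B_n(s)}{K-1}-1\Big|\le\pi_n\qquad(s\in I).
\end{equation}

Both $\pi_n$ and $F_n(\tau)$ are averages of bounded functions of $R_i$. These
functions are a.s.\ continuous at $W$, because $W$ has a density. By
Lemma~\ref{lem}(ii) and \eqref{eq:mean}, $F_n(\tau)\to\tau^d$ in probability. The
convergence is uniform on compact subsets of $(0,1)$, since $F_n$ is monotone and
the limit is continuous. Likewise, $\pi_n$ converges in probability to the chance
$\pi(\eta)$ that two of $0,W_1,\dots,W_K,1$ are within $\eta$ of each other, and
$\pi(\eta)\to0$ as $\eta\to0$.

For $s\in I$, the number $\tau_s$ stays in a compact subset of $(0,1)$. So there
is $\gamma>0$ such that $|a-\tau_s^d|\le2\gamma$ and $|b-1|\le\gamma$ imply
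$a,b>0$ and $|\log(a/b)/\log\tau_s-d|<\epsilon$. Choose $\eta$ with
$\pi(\eta)<\gamma$. Then \eqref{eq:compare} gives \eqref{eq:unif}.

Now take $I=[1/2,D]$ and $\epsilon\le\min(\delta,1)/2$. On the event in
\eqref{eq:unif}, $d_0\in I$ gives $|d_1-d|<\epsilon$. Hence $d_1\in I$, and
$|d_2-d|<\epsilon$ too. Thus $|d_2-d_1|<\delta$, and the output is $d_1$ or $d_2$,
both within $\epsilon$ of $d$. Taking the largest $q_0$ over $d<D$ proves (a). If
$q_n\to\infty$, every such $\epsilon$ is allowed, which proves (b). For the last
assertion, enlarge $I$ until it contains $d_0$ with probability as close to one as
desired.
\end{proof}

The last assertion covers the unprojected 2NN start whenever there are constants
$a,b>0$ with $ar^d\le P_X(B(x,r))\le br^d$ for all closed balls centred in the
support and of radius at most its diameter. This holds for a density bounded away
from zero and infinity on a compact manifold. Indeed, given $X_1$, the quantile
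function of $\|X_2-X_1\|$ at $u$ lies between $(u/b)^{1/d}$ and $(u/a)^{1/d}$. The
ratio of the first two uniform order statistics is uniform, so
\[
\E\big[1/\widehat d_{2NN}\big]=\E\log(r_{1,2}/r_{1,1})\le\big(1+\log(b/a)\big)/d .
\]
In the other direction, Lemma~\ref{lem} gives
$1/\widehat d_{2NN}\ge(\log2)\,n^{-1}\sum_iN_{i,2}(1/2)\to2^{-d}\log2$ in
probability. So $\log\widehat d_{2NN}$ is bounded in probability.

\section{Split-sample version of ABIDE}\label{app:split}

When $q_n\to\infty$, all but a vanishing proportion of the points use $K$
neighbours. To keep a fixed threshold instead, we use data splitting, the
classical remedy for selection effects \citep{cox}. Let $m=\lfloor n/2\rfloor$.
For $i\le m$, compute $k_i^*(s)$ within the first half $X_1,\dots,X_m$, and put
$\widetilde k_i(s)=\max(2,k_i^*(s))$. Define $\widetilde N_{i,k}(\tau)$ like
$N_{i,k}(\tau)$, but from the ordered distances between $X_i$ and the second half
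$X_{m+1},\dots,X_{2m}$. Let $\widetilde A_n$, $\widetilde B_n$ and
$\widetilde G_n$ be given by \eqref{eq:G} with these orders and counts, averaged
over $i\le m$.

\begin{proposition}\label{prop:split}
For every $K\ge2$, arbitrary thresholds $q_n>0$ and every compact interval
$I\subset(0,\infty)$, we have $\sup_{s\in I}|\widetilde G_n(s)-d|\to0$ in
probability. Hence the split-sample iteration with the safeguarded start satisfies
(T), within two updates, and (C).
\end{proposition}

\begin{proof}
Fix $k\in\{2,\dots,K\}$ and put $Z_i(\tau)=\widetilde N_{i,k}(\tau)-(k-1)\tau^d$.
This variable depends on the first half only through $X_i$. So, for fixed $\tau$
and any set $S\subset\{1,\dots,m\}$ determined by the first half,
\begin{equation}\label{eq:subset}
\E\Big(\frac1m\sum_{i\in S}Z_i(\tau)\Big)^2
\le\frac{K^2}m+\E\big|\E[Z_1(\tau)Z_2(\tau)\mid X_1,X_2]\big|\to0,
\end{equation}
by Lemma~\ref{lem}(i), \eqref{eq:mean} and bounded convergence.

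For fixed $j$, the sets $S_j(s)=\{i:\widetilde k_i(s)\ge j\}$ shrink as $s$ grows.
They are therefore initial segments of a single ordering of $\{1,\dots,m\}$,
determined by the first half. Fix an integer $\ell$. Apply \eqref{eq:subset} to the
segments of lengths $\lfloor am/\ell\rfloor$, $0\le a\le\ell$, and to a finite grid
of values of $\tau$ that spans $\{\tau_s:s\in I\}$ with steps at most $1/\ell$ in
$\tau^d$. Passing to an arbitrary initial segment changes the average by at most
$K(1/\ell+1/m)$. Since the counts are monotone in $\tau$, passing to an
intermediate $\tau$ costs at most $K/\ell$. As $\ell$ is arbitrary,
\[
\sup_{s\in I}\Big|\frac1m\sum_{i\in S_j(s)}Z_i(\tau_s)\Big|\to0
\qquad\text{in probability.}
\]
Now $\{i:\widetilde k_i(s)=k\}=S_k(s)\setminus S_{k+1}(s)$. Summing over $k$ shows
that $\widetilde A_n(s)-\tau_s^d\widetilde B_n(s)\to0$ in probability, uniformly
on $I$. Since $\widetilde B_n\ge1$, the first assertion follows. The second
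follows as in the last paragraph of the proof of Proposition~\ref{prop:main}.
\end{proof}

\end{document}
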